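# CONVERGENCE RATES FOR ℓ¹-REGULARIZATION WITHOUT THE NOISE LEVEL, FOR ALMOST EVERY NOISE DIRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For injective, weak\*-to-weak continuous operators, ℓ¹-regularization converges at the rate $\inf_n(\sum_{k>n}|x_k^\dagger|+\gamma_n\delta)$ if the noise level $\delta$ is known. We show that $\delta$ can be replaced in the discrepancy principle by a number read off from the residuals. For all solutions in $\ell^1$ and all noise directions outside one Haar null set, the rate persists once the $\gamma_n$ are multiplied by factors that tend to infinity arbitrarily slowly. The constant depends on the direction, and sparse solutions keep the linear rate. We also determine exactly which admissible sequences $(\gamma_n)$ allow a Borel measurable method to attain the rate for almost every direction without the noise level. For diagonal operators with dense range, the growing factors cannot be dropped.

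**Key words.** ℓ¹-regularization, convergence rates, discrepancy principle, Bakushinskii veto, Haar null sets

**AMS subject classifications.** 65J20, 47A52, 28C20

## 1. Introduction and main theorem.

Consider the linear equation $Ax=y$ with unknown $x\in\ell^1$ and right-hand side in a real Banach space $Y$. The solution $x^\dagger$ is to be recovered from

$$y^\delta=Ax^\dagger+\delta v,\qquad \|v\|_Y\le1. \tag{1.1}$$

We call $\delta>0$ the noise level and $v$ the noise direction. The following is a standing hypothesis.

**ASSUMPTION 1.1.** *The operator $A:\ell^1\to Y$ is linear, bounded, injective, and sequentially weak\*-to-weak continuous.*

Fix $1<p<\infty$. For each $\alpha>0$ the functional

$$T_\alpha^\delta(x):=\tfrac1p\|Ax-y^\delta\|_Y^p+\alpha\|x\|_1 \tag{1.2}$$

has minimizers, and $x_\alpha^\delta$ denotes any one of them. Let $P_n$ be the projection onto the first $n$ coordinates and $Q_n:=I-P_n$. Flemming and Gerth [6, Corollary 10] showed that Assumption 1.1 implies the next property, for every $\mu\in(0,1)$.

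**PROPERTY 1.2.** *The numbers $\mu\in[0,1)$ and $\gamma_n>0$ are such that, for every $n\in\mathbb N$ and every $\xi=P_n\xi$ with entries in $\{-1,0,1\}$, some $\eta\in Y^*$ satisfies*

$$P_nA^*\eta=\xi,\qquad \|Q_nA^*\eta\|_\infty\le\mu,\qquad \|\eta\|_{Y^*}\le\gamma_n.$$

The property is preserved when the $\gamma_n$ are enlarged. We put

$$M:=\frac{1+\mu}{1-\mu},\qquad \varphi_x(t):=\inf_{n\in\mathbb N}\big(\|Q_nx\|_1+\gamma_nt\big),\qquad \varphi:=\varphi_{x^\dagger}. \tag{1.3}$$

Our starting point is the main theorem of Gerth [9]. His rate function carries a factor $1+\mu$ in front of the tail, which only affects the constant.

**THEOREM 1.3** ([9, Theorem 1.4]). *One has $\|x_\alpha^\delta-x^\dagger\|_1\le C\varphi(\delta)$ if $\alpha\asymp\delta^p/\varphi(\delta)$, or if $\tau_1\delta\le\|Ax_\alpha^\delta-y^\delta\|_Y\le\tau_2\delta$ with fixed $1<\tau_1\le\tau_2$.*

Rates of this form go back to Burger, Flemming, and Hofmann [4] and were extended in [6, 7]. Miller and Hohage [19] proved optimal rates and converse results for operators with two-sided bounds in a weighted $\ell^2$-norm. The rates in all these works use $\delta$ to choose $\alpha$.

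By Bakushinskii's veto [1], a rule that ignores $\delta$ cannot converge in the worst case. Results on such rules therefore restrict the noise. The rule of Hanke and Raus [10] was carried over to convex penalties by B. Jin and Lorenz [14] and by Q. Jin [15]. Their noise conditions keep $v$ at a positive distance from the range $\mathcal R(A)$, which is impossible if the range is dense. The closest work for ℓ¹-penalties is that of Kindermann and Raik [16]. They assume auto-regularization conditions on the noise, of Muckenhoupt type for diagonal operators, and derive rates under a source condition and further hypotheses. Other approaches rely on a stochastic model [2, 3, 13] or on repeated measurements [11].

We ask how much of Theorem 1.3 survives without $\delta$ if only a null set of directions may be discarded. Null sets are understood as in [5, 12]. A subset of $Y$ is *Haar null* if it lies in a Borel set $N$ for which some compactly supported Borel probability measure $\nu$ satisfies $\nu(N+u)=0$ for all $u\in Y$. "Almost every" means outside such a set. In finite dimensions this is the Lebesgue notion.

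To define the parameter choice, call $w:[0,\infty)\to[1,\infty)$ a *weight* if it is nondecreasing and unbounded and satisfies $w(c\lambda)\le\sqrt c\,w(\lambda)$ for $c\ge1$. An example is $w(\lambda)=\frac12\log(e^2+\lambda)$. Set

$$\rho_\alpha:=\|Ax_\alpha^\delta-y^\delta\|_Y,\qquad \lambda_\alpha:=\frac{\rho_\alpha^{p-1}}{\alpha},\qquad \hat\delta:=\inf_{\alpha>0}w(\lambda_\alpha)\rho_\alpha. \tag{1.4}$$

Replacing $w(\lambda)$ by $\lambda$ would give the Hanke–Raus functional $\rho_\alpha^p/\alpha$. We use a slowly growing function instead, and we keep the infimal value, which serves as a noise level.

Bounds $0\le\delta_-\le\delta\le\delta_+\le\infty$ may be supplied if they are known. The main case is $\delta_-=0$ and $\delta_+=\infty$. With $1<\tau_1\le\tau_2$, choose $\alpha$ such that

$$\min\{\tau_1\delta_*,\|y^\delta\|_Y\}\le\rho_\alpha\le\tau_2\delta_*,\qquad \delta_*:=\max\{\delta_-,\min\{\hat\delta,\delta_+\}\}. \tag{1.5}$$

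Once $w$ is fixed, this rule needs neither $\mu$ nor the $\gamma_n$.

**THEOREM 1.4.** *Let Assumption 1.1 hold and let $w$ be a weight. There is a set $V\subset Y$ with Haar null complement, depending only on $A$ and $w$, with the following property. Let $\mu,\gamma_n$ be as in Property 1.2, and let $v\in V$ with $\|v\|_Y\le1$. Then, for all $x^\dagger\in\ell^1$ and $\delta>0$, condition (1.5) has a solution $\alpha$, and every solution satisfies*

$$\|x_\alpha^\delta-x^\dagger\|_1\le16M\tau_2\inf_{n\in\mathbb N}\Big(\sum_{k>n}|x_k^\dagger|+\min\Big\{w(\gamma_n)^2,\frac{\delta_+}{\delta}\Big\}\gamma_n\delta\Big)+MS(v)\,\delta. \tag{1.6}$$

*Here $S(v)<\infty$ is independent of $x^\dagger$ and $\delta$. If $\delta_-=\delta$, the assertion holds for every $\|v\|_Y\le1$, without the last term.*

For $\delta_-=\delta_+=\delta$ this is the discrepancy part of Theorem 1.3. Now suppose that nothing is known about $\delta$. Given any numbers $b_n\ge1$ with $b_n\to\infty$, the formula

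$$w(\lambda)^2:=\inf_{n\in\mathbb N}b_n\max\{1,\lambda/\gamma_n\} \tag{1.7}$$

defines a weight with $w(\gamma_n)^2\le b_n$. It is unbounded because only finitely many $b_n$ lie below any given bound. Since $\gamma_n\ge1/\|A\|$, the last term of (1.6) can be absorbed into a constant that depends on $v$. Thus, for almost every direction, the estimate of Theorem 1.3 holds without the noise level and with $b_n\gamma_n$ in place of $\gamma_n$. If $x^\dagger$ has finite support, the error is $O(\delta)$ for every weight.

The second theorem decides when such a loss is necessary. For $m\ge\mu$ let

$$\kappa_n(m):=\sup\{\|P_nz\|_1-m\|Q_nz\|_1:\ \|Az\|_Y\le1\}. \tag{1.8}$$

Values $m\ge1$ are allowed, and $\kappa_n(m)\le\gamma_n$ by (2.1) below. We say that a map $G:Y\to\ell^1$ *attains the rate almost everywhere* if almost every $v$ in the unit ball satisfies

$$\|G(Ax+\delta v)-x\|_1=O(\varphi_x(\delta))\quad\text{as }\delta\to0,\quad\text{for every }x\in\ell^1.$$

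**THEOREM 1.5.** *Let Assumption 1.1 hold and let $\mu,\gamma_n$ be as in Property 1.2. The following are equivalent.*

*(a) Some Borel map of the form $G(y^\delta)=x^\delta_{\alpha(y^\delta)}$ attains the rate almost everywhere.*

*(b) Some Borel map $G:Y\to\ell^1$ attains the rate almost everywhere.*

*(c) Either $\mathcal R(A)$ is not dense in $Y$, or $\gamma_n/\kappa_n(m)\to\infty$ for some $m\ge\mu$.*

*Moreover, if $\mathcal R(A)$ is dense and $G$ is Borel, then the directions $v$ such that $G(Ax+\delta v)\to x$ as $\delta\to0$ for all finitely supported $x$ form a meager set.*

The last assertion shows that, for dense range, no Borel method can do without exceptional directions. Theorem 1.4 is proved in Section 2 and Theorem 1.5 in Section 3. Section 4 treats diagonal operators.

## 2. Proof of the main theorem.

We begin with two known inequalities; see [6, Corollary 11], [9, Section 2], and, in finite dimensions, [8, Section 4.3]. Applying Property 1.2 to $\xi=\operatorname{sgn}P_nh$ gives

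$$\|P_nh\|_1\le\mu\|Q_nh\|_1+\gamma_n\|Ah\|_Y\qquad(h\in\ell^1). \tag{2.1}$$

Fix $n$ and write $a:=\|Q_nx^\dagger\|_1$ and $\gamma:=\gamma_n$. For $h=x-x^\dagger$ we have $\|x\|_1-\|x^\dagger\|_1\ge\|Q_nh\|_1-\|P_nh\|_1-2a$. Hence

$$(1-\mu)\|Q_nh\|_1\le\|x\|_1-\|x^\dagger\|_1+2a+\gamma\|Ah\|_Y.$$

Since $\|h\|_1\le(1+\mu)\|Q_nh\|_1+\gamma\|Ah\|_Y$, it follows that

$$\|x-x^\dagger\|_1\le M\big(\|x\|_1-\|x^\dagger\|_1+2a+2\gamma\|A(x-x^\dagger)\|_Y\big). \tag{2.2}$$

*The residuals.* Compare $x_\alpha^\delta$ with $(1-t)x_\alpha^\delta+tx$ in (1.2), use the convexity of both norms, and differentiate the resulting upper bound at $t=0$. This yields

$$\|x_\alpha^\delta\|_1+\lambda_\alpha\rho_\alpha\le\|x\|_1+\lambda_\alpha\|Ax-y^\delta\|_Y\qquad(x\in\ell^1). \tag{2.3}$$

Adding these inequalities for two minimizers with parameters $\alpha\le\alpha'$ gives $(\lambda_\alpha-\lambda_{\alpha'})(\rho_\alpha-\rho_{\alpha'})\le0$. By the definition of $\lambda_\alpha$, this forces

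$$\rho_\alpha\le\rho_{\alpha'}\le(\alpha'/\alpha)^{1/(p-1)}\rho_\alpha.$$

So $\rho_\alpha$ does not depend on the choice of minimizer and is continuous in $\alpha$.

Comparison with $0$ in (1.2) shows that $\rho_\alpha\le\|y^\delta\|_Y$, with equality only if $x_\alpha^\delta=0$. In particular, $\lambda_\alpha\to0$ as $\alpha\to\infty$. Taking $x=0$ in (2.3) gives $\|x_\alpha^\delta\|_1\le\lambda_\alpha\|A\|\|x_\alpha^\delta\|_1$, so $x_\alpha^\delta=0$ for large $\alpha$. At the other end, $\rho_\alpha^p\le\|Ax-y^\delta\|_Y^p+p\alpha\|x\|_1$ for all $x$, whence

$$\inf_{\alpha>0}\rho_\alpha=\operatorname{dist}(y^\delta,\mathcal R(A))\le\min\{\hat\delta,\delta\}\le\delta_*.$$

By continuity, (1.5) is solvable whenever $\delta_*>0$. If in addition $\tau_1<\tau_2$, it has a rational solution.

Write $\Delta_\alpha:=\|x_\alpha^\delta\|_1-\|x^\dagger\|_1$. From (2.2), and from (2.3) with $x=x^\dagger$,

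$$\|x_\alpha^\delta-x^\dagger\|_1\le M\big(\Delta_\alpha+2a+2\gamma(\rho_\alpha+\delta)\big),\qquad \Delta_\alpha\le\lambda_\alpha(\delta-\rho_\alpha). \tag{2.4}$$

*An upper bound for $\hat\delta$.* The two inequalities in (2.4) imply

$$(\lambda_\alpha-2\gamma)\rho_\alpha\le2a+(\lambda_\alpha+2\gamma)\delta.$$

Let $\Lambda:=6w(\gamma)^2\gamma$. Then $\Lambda\ge6\gamma$ and $w(\Lambda)\le\sqrt6\,w(\gamma)^2$. If $\lambda_\alpha=\Lambda$ for some $\alpha$, then $\rho_\alpha\le3a/\Lambda+2\delta$, and therefore

$$\gamma\hat\delta\le5\big(a+w(\gamma)^2\gamma\delta\big). \tag{2.5}$$

Otherwise continuity gives $\lambda_\alpha<\Lambda$ for all $\alpha$. Then $\rho_\alpha\to0$ as $\alpha\to0$, so $\hat\delta=0$ and (2.5) holds again. With

$$\theta:=a+\min\{w(\gamma)^2,\delta_+/\delta\}\gamma\delta$$

we conclude, for every noise direction, that

$$a+\gamma\delta\le\theta,\qquad \gamma\delta_*\le5\theta. \tag{2.6}$$

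*The case that $\hat\delta$ underestimates $\delta$.* Define

$$d_v(s):=\inf_{\|z\|_1\le s}\|v-Az\|_Y,\qquad V:=\Big\{v\in Y:\ \lim_{s\to\infty}w(s)d_v(s)=\infty\Big\}, \tag{2.7}$$

and, with $\sup\emptyset=0$,

$$S(v):=\sup\{s\ge0:\ w(s)d_v(2Ms)<1\}.$$

Let $v\in V$. The nonincreasing function $d_v$ is then positive. Also $S(v)<\infty$, because $w(s)\ge w(2Ms)/\sqrt{2M}$. We claim that

$$w(\lambda_{\alpha'})\rho_{\alpha'}<\delta\quad\Longrightarrow\quad\Delta_{\alpha'}\le\max\{4\theta,S(v)\delta\}. \tag{2.8}$$

Indeed, the hypothesis gives $\rho_{\alpha'}<\delta$, so by (2.4) and (2.6),

$$\|x_{\alpha'}^\delta-x^\dagger\|_1\le M(\Delta_{\alpha'}+4\theta). \tag{2.9}$$

Suppose that $\Delta_{\alpha'}>4\theta$ and set $s:=\Delta_{\alpha'}/\delta$. By (2.9), the vector $z:=(x_{\alpha'}^\delta-x^\dagger)/\delta$ has norm at most $2Ms$. Hence

$$\rho_{\alpha'}=\delta\|Az-v\|_Y\ge\delta\,d_v(2Ms).$$

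Moreover, $\lambda_{\alpha'}\ge s$ by (2.4). Thus $w(s)d_v(2Ms)<1$, so $s\le S(v)$. This proves (2.8).

By (2.8) and (2.9), every $\alpha'$ with $w(\lambda_{\alpha'})\rho_{\alpha'}<\delta$ satisfies

$$\rho_{\alpha'}\ge\delta\,d_v\big(M(8\theta/\delta+S(v))\big)>0.$$

This bound is independent of $\alpha'$. Hence $\hat\delta>0$, and so $\delta_*>0$. If $\delta_-=\delta$, then $\delta_*>0$ trivially. In both situations (1.5) is solvable.

*The error estimate.* Let $\alpha$ satisfy (1.5). If $x_\alpha^\delta=0$ or $\rho_\alpha\ge\delta$, then $\Delta_\alpha\le0$. In the remaining case $\tau_1\delta_*\le\rho_\alpha<\delta$, which is impossible if $\delta_-=\delta$. Here $\delta_*<\delta_+$, and so $\hat\delta\le\delta_*<\rho_\alpha$. There is therefore an $\alpha'$ with

$$\rho_{\alpha'}\le w(\lambda_{\alpha'})\rho_{\alpha'}<\rho_\alpha<\delta.$$

Inequality (2.3) with $x=x_{\alpha'}^\delta$ gives $\Delta_\alpha\le\Delta_{\alpha'}$. By (2.8), we have $\Delta_\alpha\le4\theta+S(v)\delta$ in all cases. Now (2.4) and (2.6) yield

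$$\|x_\alpha^\delta-x^\dagger\|_1\le M\big((6+10\tau_2)\theta+S(v)\delta\big),$$

where $S(v)\delta$ is absent if $\delta_-=\delta$. Taking the infimum over $n$ proves (1.6).

*The complement of $V$ is Haar null.* This is an instance of the principle that almost every element of an infinite-dimensional space is approximated arbitrarily slowly; compare Stinchcombe [20]. We prove the form needed here. The function $d_v(s)$ is continuous in $(v,s)$, and $w$ is continuous on $(0,\infty)$, so $V$ is Borel.

Assumption 1.1 implies $\mathcal R(A^*)\subset c_0$. Hence $A$ is not bounded below, since otherwise $A^*$ would map onto $\ell^\infty$. Being injective, $A$ is then not surjective, by the open mapping theorem. Consequently $A^*$ is not bounded below.

Choose $s_j\uparrow\infty$ with $w(s_j)\ge8^j$. Then choose unit vectors $\chi_j\in Y^*$ and $u_j\in Y$ such that

$$s_{j+1}\|A^*\chi_j\|_\infty\le\tfrac12\,4^{-j},\qquad \langle\chi_j,u_j\rangle\ge\tfrac12.$$

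Let $t_1,t_2,\dots$ be independent and uniformly distributed on $[-1,1]$. The law of $\zeta:=\sum_j2^{-j}t_ju_j$ has compact support.

Fix $u\in Y$ and put $v:=u+\zeta$. Given all $t_i$ with $i\ne j$, the number $\langle\chi_j,v\rangle$ is uniformly distributed on an interval of length at least $2^{-j}$. Hence

$$\mathbb P\big(|\langle\chi_j,v\rangle|<4^{-j}\big)\le2^{1-j}. \tag{2.10}$$

Almost surely only finitely many of these events occur. If the $j$-th does not occur, then for $s_j\le s\le s_{j+1}$,

$$w(s)d_v(s)\ge8^j\big(|\langle\chi_j,v\rangle|-s\|A^*\chi_j\|_\infty\big)\ge2^{j-1}.$$

So $u+\zeta\in V$ almost surely, for every $u$. This completes the proof of Theorem 1.4. ∎

**REMARK 2.1.** The last step is uniform in $u$. Let $0<\varepsilon\le1$ and $2^{J-1}\ge\sqrt{2M}$. Summing the analogue of (2.10) over $j\ge J$ gives

$$\mathbb P\big(S(u+\varepsilon\zeta)>s_J\big)\le2^{2-J}/\varepsilon.$$

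Thus a vector $u$ with $\|u\|_Y\le1-\varepsilon$ may be chosen adversarially, depending on $x^\dagger$ and $\delta$. After the perturbation $\varepsilon\zeta$, the bound (1.6) holds with $s_J$ in place of $S(v)$, with probability at least $1-2^{2-J}/\varepsilon$.

**REMARK 2.2.** Property 1.2 entered only through (2.2). The bound $16M\tau_2\theta+MS(v)\delta$ holds for any $M\ge1$, $a\ge0$, and $\gamma>0$ for which (2.2) is valid for all $x$. Other variational inequalities for the ℓ¹-error, such as those in [7], can therefore be used through the affine majorants of their index functions. The rule and the set $V$ stay the same.

## 3. Proof of the characterization.

The implication (a) ⇒ (b) of Theorem 1.5 is trivial. For the others we need two observations.

First, $\kappa_n(m)$ is positive and nondecreasing in $n$. It tends to infinity, since otherwise $A$ would be bounded below on the space $c_{00}$ of finitely supported sequences, and hence on $\ell^1$. In particular, $\gamma_n\to\infty$.

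Second, for fixed $\alpha$ the minimizer can be chosen as a Borel function of the data. Indeed, if the data converge, a subsequence of any associated minimizers converges weak\*. Lower semicontinuity of both terms in (1.2) shows that the limit is a minimizer and that the ℓ¹-norms converge. The convergence is therefore strong. Hence the data having a minimizer in a given closed set form a closed set, and those having one in a given open set form a Borel set. The theorem of Kuratowski and Ryll-Nardzewski [17] gives a Borel selection for any map with the latter property whose values are nonempty closed subsets of a Polish space.

We fix such selections for all rational $\alpha$. By continuity, the infimum in (1.4) may be taken over rational $\alpha$. The two rules below take the first suitable $\alpha$ in an enumeration of the positive rationals, and $\alpha=1$ if there is none. They thus define Borel maps.

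*Proof of (c) ⇒ (a) if the range is not dense.* The proper closed subspace $\overline{\mathcal R(A)}$ is Haar null, as the uniform measure on a transversal segment shows. Let $v$ lie outside it, and put

$$d:=\inf_\alpha\rho_\alpha=\delta\operatorname{dist}(v,\mathcal R(A))\in(0,\delta].$$

Choose $\alpha$ with $\min\{2d,\|y^\delta\|_Y\}\le\rho_\alpha\le3d$. Fix $z$ with $\|v-Az\|_Y\le2\operatorname{dist}(v,\mathcal R(A))$. Either $x_\alpha^\delta=0$, or the residual of $x^\dagger+\delta z$ is at most $\rho_\alpha$. In both cases $\Delta_\alpha\le\delta\|z\|_1$, by (2.3) in the second. Now (2.4) bounds the error by $M(\delta\|z\|_1+8\varphi(\delta))=O(\varphi(\delta))$.

*Proof of (c) ⇒ (a) if $\gamma_n/\kappa_n(m)\to\infty$.* Write $\kappa_n:=\kappa_n(m)$. By (1.8),

$$\|h\|_1\le(1+m)\|Q_nh\|_1+\kappa_n\|Ah\|_Y\qquad(h\in\ell^1,\ n\in\mathbb N). \tag{3.1}$$

Take the weight (1.7) with $b_n=\gamma_n/\kappa_n$, and set

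$$\psi(\alpha):=\inf_{l\in\mathbb N}\big(\|Q_lx_\alpha^\delta\|_1+\gamma_l\rho_\alpha\big).$$

Among the rational $\alpha$ with $\rho_\alpha\le3\hat\delta$, choose one that minimizes $\psi$ up to the tolerance $\kappa_1\hat\delta$.

Let $v\in V$, so that $\hat\delta>0$ and all $\rho_\alpha>0$. In this part, $\lesssim$ hides constants independent of $x^\dagger$, $\delta$, and $n$. Fix $n$ and let $\theta:=\|Q_nx^\dagger\|_1+\gamma_n\delta$. Multiplying (2.5) by $\kappa_n/\gamma_n\le1$ gives $\kappa_n\hat\delta\le5\theta$.

For comparison, apply Theorem 1.4 with $\delta_-=0$, $\delta_+=\delta$, $\tau_1=2$, and $\tau_2=3$. It yields a rational $\alpha_0$ with $\rho_{\alpha_0}\le3\min\{\hat\delta,\delta\}$ and $\|x_{\alpha_0}^\delta-x^\dagger\|_1\lesssim\theta$. So $\psi(\alpha_0)\lesssim\theta$, and the chosen $\alpha$ also satisfies $\psi(\alpha)\lesssim\theta$.

Let $l$ attain the infimum in $\psi(\alpha)$, and let $h:=x_\alpha^\delta-x^\dagger$. If $l\le n$, then (3.1) gives

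$$\|h\|_1\le(1+m)(\psi(\alpha)+\theta)+\kappa_n(3\hat\delta+\delta)\lesssim\theta.$$

If $l>n$, then (3.1) with index $l$ gives

$$\|h\|_1\le(2+m)(\psi(\alpha)+\theta)+\kappa_l\delta.$$

We are done unless the last term is the larger one. In that case $\|h\|_1\le2\kappa_l\delta\le2\gamma_l\delta$. With $c_v:=\inf_{s\ge0}w(s)d_v(s)>0$ we then obtain

$$\psi(\alpha)\ge\gamma_l\rho_\alpha\ge\gamma_l\delta\,d_v(2\gamma_l)\ge\frac{c_v\gamma_l\delta}{\sqrt2\,w(\gamma_l)}\ge\frac{c_v\kappa_l\delta}{\sqrt2}.$$

Again $\|h\|_1\lesssim\theta$. Taking the infimum over $n$ proves (a). ∎

For the converse we construct random noise whose scale cannot be recognized modulo $A(c_{00})$. The argument uses the classical coupling of random walks; see [18].

**LEMMA 3.1.** *Let $\mathcal R(A)$ be dense, and let $\nu$ be a Borel probability measure concentrated on $\{\|y\|_Y\le1/8\}$. There is a random vector $\bar v$ with $\|\bar v\|_Y\le1/2$ such that:*

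*(i) $\bar v$ is the sum of a vector with law $\nu$ and an independent vector;*

*(ii) for each $r\in\mathbb N$, it can be coupled with a copy $\bar v'$ so that $\bar v-2^{-r}\bar v'=Ah$ for a random $h\in c_{00}$.*

*Proof.* The space $Y$ is separable. Put $f_0:=0$. For $k\ge1$, let $f_k(y)$ be the first element, in an enumeration of the rational sequences in $c_{00}$, with $\|y-Af_k(y)\|_Y\le4^{-k-1}$. These maps are Borel.

Let $(\zeta_i)_{i\in\mathbb Z}$ be independent with law $\nu$. Let $k_i=0$ for $i\le0$. Let the increments $k_i-k_{i-1}$, $i\ge1$, be uniform on $\{1,2\}$ and independent of each other and of the $\zeta_i$. Define

$$\bar v:=\sum_{i\in\mathbb Z}2^i\big(\zeta_i-Af_{k_i}(\zeta_i)\big).$$

Since $k_i\ge i$, the sums over $i\le0$ and over $i\ge1$ each have norm at most $1/4$. The term $i=0$ is $\zeta_0$, which gives (i).

Let $\tilde k$ be a copy of $k$ independent of everything else. The process $(\tilde k_{i+r}-k_i)_{i\ge0}$ is a symmetric random walk with steps $-1,0,1$, so it reaches $0$ at an almost surely finite first time $I$. Put $k'_{i+r}:=\tilde k_{i+r}$ for $i\le I$ and $k'_{i+r}:=k_i$ for $i>I$. By the strong Markov property, $k'$ has the law of $k$. Build $\bar v'$ from $k'$ and $\zeta_i':=\zeta_{i-r}$. Then

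$$\bar v-2^{-r}\bar v'=A\sum_{-r<i\le I}2^i\big(f_{k'_{i+r}}(\zeta_i)-f_{k_i}(\zeta_i)\big),$$

and the sum is finite. ∎

*Proof of (b) ⇒ (c).* Suppose that (c) fails and that a Borel map $G$ attains the rate for all $v$ in the unit ball outside a Borel Haar null set $N$. Let $\nu$ vanish on all translates of $N$. After restricting, normalizing, and translating $\nu$, we may assume that Lemma 3.1 applies. We shall construct one random pair $(x,v)$ whose data have two distant explanations at each of infinitely many noise levels.

*Step 1: parameters.* For each $j\in\mathbb N$ there is $c_j\ge1$ such that $\gamma_n\le c_j\kappa_n(j)$ for infinitely many $n$. For such an $n$, density and homogeneity give $z\in c_{00}$ with $\|Az\|_Y\le1$ and $\|P_nz\|_1-j\|Q_nz\|_1\ge\kappa_n(j)/2$. Thus there are pairs $(n,z)$, with both $n$ and $\|z\|_1$ arbitrarily large, such that

$$\|Az\|_Y\le1,\qquad \|Q_nz\|_1\le\|z\|_1/j,\qquad \gamma_n\le2c_j\|z\|_1. \tag{3.2}$$

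Starting with $L_1=1$, choose integers $r_j$ and $L_{j+1}$ such that

$$\varepsilon_j:=2^{-r_j}\le\frac{4^{-L_j}}{jc_j},\qquad L_{j+1}:=100r_j. \tag{3.3}$$

Then $L_i\ge100^{i-j}r_j$ for $i>j$. Let $h_j$ be the random vector of Lemma 3.1(ii) for $r=r_j$. For $j=1,2,\dots$, make the following deterministic choices in turn.

- Choose $N_j\in\mathbb N$ and $R_j\ge1$ such that, with probability at least $0.98$,
$$h_j=P_{N_j}h_j\quad\text{and}\quad\|h_j\|_1+\sum_{i<j}\|z_i\|_1\le R_j. \tag{3.4}$$
Require also $N_j\ge N_i$ and $z_i=P_{N_j}z_i$ for $i<j$.
- Choose $(n_j,z_j)$ satisfying (3.2), with $n_j\ge N_j$ and
$$4^{-L_j}\|z_j\|_1\ge j(\gamma_{N_j}+R_j+2). \tag{3.5}$$
- With $\delta_0:=1$, choose $\delta_j>0$ such that $\delta_j(50R_jN_j+\|z_j\|_1)\le\delta_{j-1}/2$.

*Step 2: the random pair.* Let $W_i$ equal $0$ with probability $1/2$. Otherwise let $W_i=2^{-l}$, with $l$ uniform on $\{L_i+1,\dots,2L_i\}$. Let $X_i$ have the same law. Let $U_i$ be uniform on the cube $[0,50R_i)^{N_i}$ in the first $N_i$ coordinates of $\ell^1$. Take all these variables and $\bar v$ independent, and put

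$$v:=\bar v+\sum_iW_iAz_i,\qquad x:=\sum_i\delta_i(U_i+X_iz_i). \tag{3.6}$$

Since $W_i\le2^{-i-1}$, we have $\|v\|_Y\le1$. The choice of the $\delta_i$ gives $x\in\ell^1$ and

$$\sum_{i>j}\delta_i\|U_i+X_iz_i\|_1\le\delta_j. \tag{3.7}$$

By Lemma 3.1(i) and Fubini's theorem, $v\notin N$ almost surely. The bounded set $D:=\{\delta_j,\varepsilon_j\delta_j:j\in\mathbb N\}$ accumulates only at $0$. Hence the Borel function

$$C(x,v):=\sup_{\delta\in D}\frac{\|G(Ax+\delta v)-x\|_1}{\varphi_x(\delta)}$$

is almost surely finite. Fix $C_0$ with $\mathbb P(C(x,v)>C_0)<1/12$.

*Step 3: a second explanation of the data.* Fix $j$. We define $(x',v')$ by (3.6), using the following primed variables.

- Couple $\bar v$ and $\bar v'$ so that $\bar v-\varepsilon_j\bar v'=Ah_j$, independently of all $W_i,X_i,U_i$.
- For $i\ne j$, let $X_i':=X_i$ and $U_i':=U_i$. For $i<j$, let $W_i':=W_i$.
- Exchange the amplitudes with index $j$, so that $W_j':=X_j$ and $X_j':=W_j$.
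- For $i>j$, let $W_i':=0$ if $W_i=0$. If $W_i=2^{-l}$, let $W_i':=2^{-l'}$, where $L_i<l'\le2L_i$ and $l'\equiv l-r_j\pmod{L_i}$.
- With $q:=h_j+(1-\varepsilon_j)\sum_{i<j}W_iz_i$, let $U_j':=U_j+P_{N_j}q$, reduced coordinatewise modulo $50R_j$.

Conditionally on all variables other than $U_j$ and $U_j'$, the vector $U_j'$ is uniform on its cube. The other substitutions preserve the laws and the independence. So $(x',v')$ has the same law as $(x,v)$.

Let $E$ be the event that (3.4) holds and that

$$X_j=0\ne W_j,\qquad W_i=\varepsilon_jW_i'\ \text{ for all }i>j,\qquad U_j'=U_j+q.$$

The first of these three conditions has probability $1/4$. The second fails with probability at most $\sum_{i>j}r_j/L_i<0.02$. Under (3.4) we have $q=P_{N_j}q$ and $\|q\|_1\le R_j$, so the third then fails with conditional probability at most $\|q\|_1/(50R_j)\le0.02$. Hence $\mathbb P(E)\ge0.19>1/6$.

We can therefore fix an outcome in $E$ with $C(x,v)\le C_0$ and $C(x',v')\le C_0$. For this outcome,

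$$v-\varepsilon_jv'=A(q+W_jz_j),\qquad x'-x=\delta_j(q+W_jz_j).$$

Consequently $Ax+\delta_jv=Ax'+\varepsilon_j\delta_jv'$. Applying $G$ to these identical data gives

$$\|x'-x\|_1\le C_0\big(\varphi_x(\delta_j)+\varphi_{x'}(\varepsilon_j\delta_j)\big). \tag{3.8}$$

*Step 4: contradiction.* Put $Z:=\delta_jW_j\|z_j\|_1$. Since $W_j\ge4^{-L_j}$, condition (3.5) yields $\delta_j(\gamma_{N_j}+R_j+2)\le Z/j$. In particular,

$$\|x'-x\|_1\ge Z-\delta_jR_j\ge(1-1/j)Z.$$

In (1.3), use the index $N_j$ for $x$ and the index $n_j$ for $x'$. By $X_j=0$, (3.2), (3.3), and (3.7),

$$\varphi_x(\delta_j)\le(1+\gamma_{N_j})\delta_j,\qquad \varphi_{x'}(\varepsilon_j\delta_j)\le\delta_j+\frac Zj+2c_j\varepsilon_j\delta_j\|z_j\|_1\le\delta_j+\frac{3Z}{j}.$$

The sum is at most $4Z/j$, so (3.8) gives $j-1\le4C_0$. This is false for large $j$. ∎

*Proof of the last assertion.* Suppose that the set of directions in question is not meager. For each $x\in c_{00}$ it is covered by the Borel sets

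$$\{v:\ \|G(Ax+v/k)-x\|_1\le1\text{ for all integers }k\ge K\},\qquad K\in\mathbb N.$$

One of them is nonmeager and hence comeager in some open ball $B_x$. So, for all large $k$, the inequality $\|G(\cdot)-x\|_1\le1$ holds on a comeager subset of $Ax+k^{-1}B_x$.

Taking $x=0$ gives an open ball $B$ on a comeager subset of which $\|G(\cdot)\|_1\le1$. Since $A(c_{00})$ is dense and $A$ is not bounded below on $c_{00}$, there is $x\in c_{00}$ with $Ax\in B$ and $\|x\|_1>2$. For large $k$ we have $Ax+k^{-1}B_x\subset B$. By Baire's theorem, some $y$ in this smaller ball satisfies both $\|G(y)\|_1\le1$ and $\|G(y)-x\|_1\le1$, which is impossible. This completes the proof of Theorem 1.5. ∎

## 4. Case study: a diagonal operator.

Let $Y=\ell^2$ and $Ax=(\sigma_kx_k)_{k\in\mathbb N}$, where $(\sigma_k)$ is positive and bounded. Assumption 1.1 holds, and the range is dense. Put

$$\Gamma_n:=\Big(\sum_{k\le n}\sigma_k^{-2}\Big)^{1/2}.$$

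The choice $\eta_k=\xi_k/\sigma_k$ gives Property 1.2 with $\mu=0$ and $\gamma_n=\Gamma_n$, as in [9, Section 3]. The vector with entries $z_k=\sigma_k^{-2}/\Gamma_n$ for $k\le n$, and zero otherwise, satisfies $\|Az\|_2=1$ and $\|z\|_1=\Gamma_n$. Hence $\kappa_n(m)=\Gamma_n$ for every $m\ge0$, and Theorem 1.5 takes the following form.

**COROLLARY 4.1.** *For this operator, let $\gamma_n\ge\Gamma_n$ for all $n$. Some Borel map attains the rate (1.3) almost everywhere if and only if $\gamma_n/\Gamma_n\to\infty$.*

Thus the factors $b_n$ used after Theorem 1.4 may tend to infinity as slowly as one likes, but they cannot have a bounded subsequence.

Now let $\sigma_k=k^{-\beta}$ and $x_k^\dagger=k^{-\omega}$, with $\beta>0$ and $\omega>1$. The rate found in [9] for known $\delta$ is $\delta^{(\omega-1)/(\omega+\beta-1/2)}$. With $w(\lambda)=\frac12\log(e^2+\lambda)$ and no information on $\delta$, estimate (1.6) gives

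$$\|x_\alpha^\delta-x^\dagger\|_1=O\Big(\big(\delta\log^2(1/\delta)\big)^{\frac{\omega-1}{\omega+\beta-1/2}}\Big)\qquad(v\in V).$$

Membership in $V$ can be checked for concrete directions. Testing $v-Az$ against the normalized sign vector of $v$ on $\{n+1,\dots,2n\}$ shows that

$$d_v(s)\ge n^{-1/2}\sum_{k=n+1}^{2n}|v_k|-s\,n^{-\beta-1/2}. \tag{4.1}$$

With $n=\lceil s^2\rceil$, we see that $V$ contains every $v\in\ell^2$ satisfying $|v_k|\ge c\,k^{-1/2}(\log k)^{-3/4}$ for some $c>0$ and all large $k$, whatever its signs.

A Haar null set may nevertheless contain directions of interest. Suppose that $|v_k|\asymp k^{-t}$ with $1/2<t<\beta+1$. Then (4.1) and truncation of $v$, both with $n\asymp s^{1/(\beta+1-t)}$, give

$$d_v(s)\asymp s^{-b_0}\quad(s\to\infty),\qquad b_0:=\frac{t-1/2}{\beta+1-t}.$$

Such a direction is exceptional for the logarithmic weight. It belongs to $V$ for $w(\lambda)=(1+\lambda)^b$ if $b_0<b\le1/2$. In that case (1.6) involves $\gamma_n^{1+2b}$ instead of $\gamma_n$.

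## 5. Conclusion.

Under Assumption 1.1, the discrepancy principle for ℓ¹-regularization can be run with the data-driven level (1.4). For almost every noise direction and all solutions, it retains the rate of Theorem 1.3 up to arbitrarily slowly growing factors in the $\gamma_n$, with a constant that depends on the direction. Theorem 1.5 states exactly when a Borel method can avoid these factors, and shows that exceptional directions are unavoidable for such methods if the range is dense. The results concern the infinite-dimensional problem, and $\hat\delta$ involves arbitrarily small $\alpha$. We have not analyzed the effect of discretization.
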